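\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noline]{algorithm2e}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\opt{\mathsf{opt}}
\def\SMK{\mathsf{SMK}}
\def\OLQ{\mathsf{OLQ}}
\def\Core{\mathsf{Core}}
\def\Sparse{\mathsf{Sparse}}
\def\Close{\mathsf{Close}}
\def\Step{\mathsf{Step}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}
\def\cG{\mathcal{G}}
\def\val{\operatorname{val}}
\def\supp{\operatorname{supp}}

\begin{document}

\title{Reaching the Threshold Factor for Submodular Maximization under Knapsack and Shifted Constraints with Query Complexity Linear in $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Submodular Maximization under a Knapsack constraint ($\SMK$) for a non-negative, possibly non-monotone function on $n$ elements. The best known factor with $O(n)$ value queries is $4+\eps$. With $n^{O_\eps(1)}$ queries it is $1/\chi+\eps$, where $\chi\in[0.4641,0.4705]$ is the approximation threshold recently identified by Chen, Gao, Lin, Sun and Zhang. We close this gap with a randomized algorithm that has factor $1/\chi+\eps<2.155+\eps$ and makes $O_\eps(n)$ queries. The method extends to every \emph{shifted} constraint, that is, every constraint under which an element may be dropped or replaced by a cheaper one. For these constraints we obtain the same factor with $n\cdot k^{O_\eps(1)}$ queries, where $k$ is the largest size of a feasible set, and we show that the factor is optimal. For monotone functions both algorithms have the optimal factor $e/(e-1)+\eps$.
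\end{abstract}

\section{Introduction}
An instance of $\SMK$ consists of a ground set $V$ of size $n$, a submodular function $f:2^V\to\mathbb R_+$ given by a value oracle, positive costs $c(e)$ and a budget $B$. The goal is a set of cost at most $B$ and largest value. In applications such as data summarization and revenue maximization, $n$ is large and evaluating $f$ is expensive. This has motivated algorithms that make only $O(n)$ queries.

Pham \emph{et al.}~\cite{PTHT} gave the first such algorithms for non-monotone $\SMK$. Pham~\cite{Pham}, whose paper is our starting point, lowered their deterministic factor from $6+\eps$ to $5+\eps$. He pointed to the wide gap between linear-query and polynomial-query algorithms and asked how far it can be narrowed. Both ends have moved since. Linear queries now give $4+\eps$ deterministically~\cite{LZ}, and polynomial queries give $1/\chi+\eps$~\cite{CGLSZ}, where $2.125<1/\chi<2.155$. The underlying question remains: \textit{does a linear number of queries force a worse factor?}

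\paragraph{Our contributions.}
\begin{itemize}
\item We obtain the factor $1/\chi+\eps$ for $\SMK$ with $O_\eps(n)$ queries (Theorem~\ref{thm:main} and Table~\ref{tab}). The algorithm of~\cite{CGLSZ} uses $n^{O_\eps(1)}$ queries for a knapsack, and $O_\eps(n^5\log^2n)$ even for a cardinality constraint.
\item The main routine never looks at the budget. It only replaces optimal elements by elements that come earlier in a few fixed orders. As a result, it gives the same factor for \emph{every} shifted family presented by a membership oracle. This class contains knapsacks, multiple knapsacks with any number of bins, and budgets measured by a monotone symmetric norm. For a fixed order it is closed under unions and intersections. The threshold for this class is exactly $1/\chi$ (Theorem~\ref{thm:hard}).
\item For monotone $f$, the same algorithms have the factor $e/(e-1)+\eps$.
\end{itemize}

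The results have three limitations. Our algorithms are randomized, so the deterministic form of Pham's question stays open. We count only oracle calls, and the dependence on $\eps$ is far too large for practical use. Finally, for one knapsack we prove no new lower bound: our factor equals the best one known with polynomially many queries, and is within $1.4\%$ of the lower bound of~\cite{AL}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
\textbf{Reference}&\textbf{Factor}&\textbf{Query complexity}&\textbf{Type}\\
\hline
Pham \emph{et al.}~\cite{PTHT}&$6+\eps$&$O(n\log(1/\eps)/\eps)$&deterministic\\
Pham~\cite{Pham}&$5+\eps$&$O(n\log(1/\eps)/\eps)$&deterministic\\
Pham \emph{et al.}~\cite{PTHT}&$4+\eps$&$O(n\log(1/\eps)/\eps)$&randomized\\
Liu and Zhang~\cite{LZ}&$4+\eps$&$O(n\log^2(1/\eps)/\eps^2)$&deterministic\\
Aggarwal and Du~\cite{AD}&$2.155+\eps$&$n^{O_\eps(1)}$&randomized\\
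Chen \emph{et al.}~\cite{CGLSZ}&$1/\chi+\eps$&$n^{O_\eps(1)}$&deterministic\\
This paper ($\OLQ$)&$1/\chi+\eps$&$O_\eps(n)$&randomized\\
\hline
\end{tabular}
\caption{Algorithms for non-monotone $\SMK$.}
\label{tab}
\end{table}

\paragraph{Paper organization.}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} collects definitions and cited results. Section~\ref{sec:alg} describes and analyzes the algorithm. Section~\ref{sec:con} concludes.

\section{Related Works}\label{sec:rel}
\paragraph{$\SMK$ with a monotone function.}
The factor $e/(e-1)$ is attained by Sviridenko~\cite{Svi} and is optimal for polynomially many queries~\cite{NW}. Ene and Nguyen~\cite{EN} approach it with $O_\eps(n\log^2n)$ queries. Li \emph{et al.}~\cite{LFKK} obtain $2+\eps$ with $O_\eps(n)$ queries.

\paragraph{$\SMK$ with a non-monotone function.}
After the ratio $0.401$ of Buchbinder and Feldman~\cite{BF}, first-order comparison inequalities gave the ratios $4/9$~\cite{AL} and $2\sqrt3-3$~\cite{AD}. No ratio above $0.47044$ is possible, even under a cardinality constraint~\cite{AL}. The closest work to ours is that of Chen \emph{et al.}~\cite{CGLSZ}, who define $\chi$ and attain it for matroid and knapsack constraints. These results handle a knapsack by enumerating a constant number of optimal elements, which already takes more than linearly many queries.

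\paragraph{Other shifted constraints.}
Fairstein, Kulik and Shachnai~\cite{FKS} give the ratio $0.385-\eps$ for non-monotone multiple knapsack. Aleman Espinosa, Ibrahimpur and Swamy~\cite{AIS} give constant factors for monotone functions under norm budgets. We know of no earlier result for arbitrary shifted families.

\paragraph{Ideas that we borrow.}
From~\cite{CGLSZ} we take the use of two tables to describe small coordinates, and the observation that imbalance is linear in the displacement to the optimum. Guessing gains instead of elements, and then taking the cheapest elements with those gains, comes from~\cite{CK,EN}. Disjoint threshold-greedy solutions control non-monotonicity, as in~\cite{Pham,LZ}. Lemma~\ref{lem:close} combines online minimization of the Lov\'asz extension~\cite{HK} with the bandit algorithm of~\cite{AB}. Tying elements together so that an extension can be evaluated exactly is related to~\cite{BF2}. Our correction step is the potential argument used for regularity lemmas~\cite{TTV}.

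\section{Preliminaries}\label{sec:pre}
Write $f(T|S)=f(S\cup T)-f(S)$ and $t_+=\max\{t,0\}$. Submodularity means $f(e|S)\ge f(e|T)$ for $S\subseteq T$ and $e\notin T$. Resetting $f(\emptyset)$ to $0$ preserves it, so we assume that the input is normalized and compare the output with $\emptyset$ at the end. Auxiliary functions need not be normalized.

\begin{definition}[Shifted family]
Let $V$ be linearly ordered. A non-empty family $\mathcal I\subseteq2^V$ is \emph{shifted} if $S\in\mathcal I$ whenever some $I\in\mathcal I$ satisfies $|S\cap T|\le|I\cap T|$ for every suffix $T$ of $V$. Equivalently, $\mathcal I$ is closed under deleting an element and under replacing an element by an earlier one.
\end{definition}

We discard elements that are infeasible by themselves. The optimal value is $\opt$. We let $k$ be the length of the longest feasible prefix, which is the largest size of a feasible set, and assume $k\ge2$.

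The multilinear extension of a set function $g$ is $G(x)=\E\,g(R(x))$, where $R(x)$ contains each $e$ independently with probability $x_e$. A $C^2$ function on a box is \emph{DR} if all its second partial derivatives are non-positive. If $g$ is submodular then $G$ is DR. For weights $\mu\ge0$ we write $\mu(x)=\sum_e\mu_ex_e$ and $\mu(S)=\mu(\one_S)$. We use four standard facts, in which $g$ is non-negative and submodular.
\begin{itemize}
\item[(F1)] If $g(e|S)\le\mu_e$ for all $e$ and $S$, then $G(x)\le G(x')+\mu(x-x')$ for $x'\le x$.
\item[(F2)] If a random set $R$ contains each element with probability at most $p$, then $\E\,g(S\cup R)\ge(1-p)g(S)$~\cite{BFNS}.
\item[(F3)] A DR function $G$ is concave on segments with comparable endpoints $x,x'$. If $G\ge0$, this gives $G((1-t)x+tx')\ge(1-t)G(x)$.
\item[(F4)] Among random sets with marginals $x$, the set $\{e:\theta<x_e\}$ with $\theta$ uniform in $[0,1]$ minimizes the expectation of $g$~\cite{Lov}.
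\end{itemize}

\paragraph{The constant $\chi$.}
Fix $q\in(\mathbb Q\cap(0,1))^N$. The \emph{imbalance} of a function $J(u,v)$ on $[0,1]^{2N}$ is
\[
b^J_i(w)=\big((1-q_i)\partial_{u_i}J-q_i\partial_{v_i}J\big)(w,w),\qquad w\in[0,1]^N.
\]
The function is \emph{balanced} if every $b_i^J$ vanishes identically. The points $(w,w)$ form the \emph{diagonal}, and we write $\star=(\one,\mathbf 0)$. Chen \emph{et al.}~\cite[Eq.~(1.1)]{CGLSZ} define
\begin{equation}\label{eq:chi}
\chi=\inf_{N,q,J}\ \frac{\max_{0\le w\le q}J(w,w)}{J(\star)},
\end{equation}
where $J$ ranges over balanced polynomials with rational coefficients that are strictly positive and have strictly negative Hessian entries on the cube. Our algorithmic results use only this definition.

Theorem~\ref{thm:hard} uses their lower bound \cite[Theorem~2, on the polytopes of Definition~8]{CGLSZ}. For every $\eps>0$ there are $N$ and $q$ with the following property. For disjoint blocks $E_1,\dots,E_N$ of arbitrarily large common size $b$, maximizing a smooth non-negative DR function over
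\begin{equation}\label{eq:poly}
\{y\in[0,1]^{E_1\cup\dots\cup E_N}:\ y(E_i)\le q_ib\text{ for all }i\}
\end{equation}
with ratio $\chi+\eps$ takes $e^{\Omega(b)}$ queries, even with randomization.

\paragraph{Guessing.}
To \emph{guess} is to choose uniformly at random from a finite set. The analysis names a right choice, which may depend on the optimum. All loops have fixed bounds, so the query bounds hold on every execution. We often use the fact that there are $2^{O(m)}$ tuples of $m$ non-negative integers with sum $O(m)$. We assume that $1/\eps$ is an integer greater than $15$. Hidden constants may depend on $\eps$, except in $O(\eps)$, where they are absolute.

\section{The Proposed Algorithm: $\OLQ$}\label{sec:alg}
We call the algorithm $\OLQ$, for \textbf{O}rder-based with \textbf{L}inear \textbf{Q}ueries. It repeats the following trial and returns the best feasible set found.

\subsection{Algorithm description}
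\textbf{Step 1: weights and chains.}
Scale $f$ so that $1/19\le\opt\le1$. For $\SMK$ we use the algorithm $\mathsf{LA}$, which has factor $19$ and makes $O(n)$ queries~\cite[Theorem~1]{PTHT}. For a shifted family we guess $\opt$ within a factor of $2$, between $\max_ef(e)$ and $k\max_ef(e)$.

Compute the two sets $X,Y$ of Lemma~\ref{lem:base}, and define $g(S)=f(S\cup X\cup Y)$ on $V\setminus(X\cup Y)$. Let $\mu_e$ be the least power of two that is at least $\max\{g(e|\emptyset),1/k\}$. Partition the elements into $m$ linearly ordered \emph{chains}.
\begin{itemize}
\item For a shifted family there is one chain for each value of $\mu$, in the given order. So $m=O(\log k)$.
\item For $\SMK$ there is one chain for each value of $\mu$ above $\eps$, ordered by increasing cost. The remaining elements form the \emph{light} chain, ordered by increasing $c(e)/\mu_e$. So $m=O(1)$.
\end{itemize}
For non-negative vectors, write $x\preceq x'$ if $\sum_{e\in T}\mu_ex_e\le\sum_{e\in T}\mu_ex'_e$ for every suffix $T$ of every chain.

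\medskip\noindent
\textbf{Step 2: a fractional solution.}
The routine $\Core$ (Algorithm~\ref{alg:core}) looks for a valuable vector that is below the unknown optimum in the order $\preceq$. It keeps a set $U$ of bounded weight and a prediction $y\in[0,1]^U$ of the optimum inside $U$.

Let $\delta=1/N$ and $q_i=(i-\frac12)\delta$ for $i=1,\dots,N$. Each $e\in U$ gets a class $i(e)$ with
\begin{equation}\label{eq:class}
(1-\delta)y_e\le q_{i(e)}\le(1-\delta)y_e+\delta .
\end{equation}
The routine $\Sparse$ (Algorithm~\ref{alg:sparse}) imitates the rest of the optimum by a vector $x$ with small coordinates outside $U$. A \emph{state} is a pair $(\bar U,x)$ with $\bar U\subseteq U$. It defines the points
\[
z(s,w)=s\,x+\sum_{e\in\bar U}w_{i(e)}\one_e .
\]
The routines examine these points for $(s,w)$ in a finite grid $\cG$. The procedures $\Close$ and $\Step$ are given in Lemmas~\ref{lem:close} and~\ref{lem:step}. The constants $N,\cG,\beta,\eta,T,K$ and the details of the three actions are given in the proof of Lemma~\ref{lem:core}.

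\medskip\noindent
\textbf{Step 3: rounding.}
Round the vector to a set $S$ by pipage rounding inside each chain. The result of the trial is $S\cup X$.

\begin{algorithm}[h]
$U\leftarrow\emptyset$, $y\leftarrow0$\;
\For{a constant number of iterations}{
assign classes by \eqref{eq:class}\;
\ForEach{$\lambda\in\mathbb R_+^{\cG}$ with sum at most $1$ and entries that are multiples of $\eps/|\cG|$}{run $\Sparse(\lambda)$\;}
guess one action:\\
\quad\emph{enlarge}: replace $U$ by the final set $W$ of a guessed run, and reset $y\leftarrow0$\;
\quad\emph{correct}: move $y$ in a guessed direction\;
\quad\emph{stop}: \Return a trimmed point $z(s,w)$ of a guessed state\;
}
\caption{$\Core$}\label{alg:core}
\end{algorithm}

\begin{algorithm}[h]
$\bar U\leftarrow U$, $W\leftarrow U$, $x\leftarrow0$\;
\For{$t=1$ \KwTo $T$}{
\ForEach{$e\in\bar U$}{remove $e$ from $\bar U$ if $g(e\,|\,(\bar U\cup\supp x)\setminus\{e\})<-K\mu_e$\;}
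$x\leftarrow(1-\eta)x$, $W\leftarrow\Close(W)$, and record the state $(\bar U,x)$\;
$(d,Z)\leftarrow\Step(W,h)$, where $h(S)=\sum_{(s,w)\in\cG}\lambda_{s,w}\,G(z(s,w)+\one_S)$\;
$x\leftarrow x+(\eta/\beta)d$, $W\leftarrow W\cup Z$\;
}
\caption{$\Sparse(\lambda)$}\label{alg:sparse}
\end{algorithm}

\subsection{Theoretical analysis}
The first lemma makes the total weight of the optimum a constant. The set $X$ is paid for by giving up a small part of the optimum, whose cost the algorithm does not know. The set $Y$ is not paid for, but it can be removed at a small loss.

\begin{lemma}\label{lem:base}
Let $O$ be optimal and $\opt\le1$. There are a set $O^*\subseteq O$ and a procedure that, when it succeeds, returns disjoint sets $X,Y$ with the following properties.
\begin{itemize}
\item[(a)] For $\SMK$, $c(X)\le c(O\setminus O^*)$. For a shifted family, $|X\cap T|\le|(O\setminus O^*)\cap T|$ for every suffix $T$.
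\item[(b)] $f(S\cup X)\ge f(S\cup X\cup Y)-\eps$ for every $S$ disjoint from $Y$.
\item[(c)] $f(X\cup Y)\le2$ and $\sum_{o\in O}f(o|X\cup Y)_+=O(1)$.
\item[(d)] $f(O^*\cup X\cup Y)\ge\opt-6\eps$.
\end{itemize}
For $\SMK$ it makes $O(n)$ queries and succeeds with probability $\Omega(1)$. For a shifted family it makes $O(nk)$ queries and succeeds with probability $k^{-O(1)}$.
\end{lemma}

\begin{proof}
Let $D=1/\eps$. List $O$ as $o_1,o_2,\dots$ from the last (most expensive) element to the first. For $j\le D$ let $O_j=\{o_j,o_{j+D},\dots\}$. Submodularity gives $\sum_jf(O_j|O\setminus O_j)\le f(O)$. Hence some $O^*=O\setminus O_j$ has $f(O^*)\ge\opt-\eps$. If $n<D^2$, then $X=Y=\emptyset$ works, so assume $n\ge D^2$.

In both constructions below, with the right guesses, (a) and (b) always hold and every element lies in $X\cup Y$ with probability at most $4\eps$. Then $X$ is feasible, so $f(X\cup Y)\le2$. The value $f(O^*\cup X\cup Y)$ is therefore at most $3$, and by (F2) its mean is at least $\opt-5\eps$. So (d) holds with probability at least $\eps/3$.

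\medskip\noindent
\textbf{Case 1: $\SMK$.} Start with $X=\emptyset$ and perform $D+1$ rounds. A round starts with $Y=\emptyset$ and makes $\lceil\eps^2n\rceil$ independent uniform draws $e\in V$. After each draw:
\begin{itemize}
\item if $f(e|X\cup Y)>0$, insert $e$ into $Y$, with \emph{gain} $f(e|X\cup Y)$ and \emph{label} equal to the gain divided by $c(e)$;
\item while $f(Y|X)\ge\eps$, note $Y$ as a \emph{candidate} and delete its element of least label.
\end{itemize}
At the end of the round, add to $X$ the candidate whose least label is largest, if there is one. Finally, guess a round, choose one of its draws uniformly, and return the pair $(X,Y)$ held just before that draw. This takes $O(n)$ queries, and (b) holds because $f(Y|X)<\eps$.

By submodularity, the gains of the elements of $Y$ always sum to at most $f(Y|X)$. So they sum to less than $\eps$ before a draw, and to at most $2$ in a candidate.

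Let $\theta=2(D+1)/c(O_j)$, with $\theta=\infty$ if $O_j=\emptyset$. Call a round \emph{dense} if it has a candidate with all labels at least $\theta$. A dense round raises $f(X)$ by at least $\eps$ and $c(X)$ by at most $2/\theta$. If all rounds were dense, $X$ would be feasible with value above $1$. The right guess is the first round that is not dense, and it satisfies (a).

Before a draw, let $\Delta$ be the sum of $f(e|X\cup Y)$ over all $e$ with $f(e|X\cup Y)\ge\theta c(e)$. The expected gain that this draw inserts with label at least $\theta$ is $\Delta/n$. In any round, consider the draws up to and including the first one that causes such a label to be deleted. These draws insert a total gain of at most $2$ with such labels, so the expected sum of $\Delta$ over them is at most $2n$. A round that is not dense never deletes such a label. Hence the returned pair has $\E\Delta\le2(D+1)/\eps^2$, and $\Delta=O(1)$ except with probability $\eps/6$.

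The elements $o_1,\dots,o_D$ have marginals at most $1$. The other elements of $O$ cost at most $D\,c(O_j)$ in total. So the sum in (c) is at most $D+2D(D+1)+\Delta$.

\medskip\noindent
\textbf{Case 2: a shifted family.} Let $m'=\lceil\log_2k\rceil+1$ and $\omega=\eps/m'$. Use the levels $a=1,\frac12,\dots,2^{1-m'}$ in this order, and guess integers $t_a\ge0$ with sum at most $3m'/\eps$. Initially all elements are live. At level $a$, an element \emph{qualifies} if it is live and $f(e|X\cup Y)\ge a$.

A \emph{pick} kills the $D$ earliest qualifying elements and selects one of them uniformly. Its gain is the marginal of the selected element. Let $\Sigma$ be the gain already added at this level. If $\Sigma$ plus the new gain exceeds $t_a\omega$, nothing is added and the level ends. Otherwise the selected element joins $X$ if $\Sigma\le(t_a-1)\omega$, and joins $Y$ if not. The level also ends when fewer than $D$ elements qualify.

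There are $O(k)$ picks, each taking $O(n)$ queries. The gains in $Y$ sum to at most $\omega$ per level, which gives (b) by submodularity.

To define the right $t_a$, we \emph{retire} elements of $O$. An element is retired when it is killed. Call a pick \emph{justified} if at least $2D$ unretired elements of $O$ qualify just before it. At least $D$ of them survive the pick, and they come after the selected element. Assign $D$ of them to this pick and retire them.

Continue the picks of level $a$ while they are justified, and let $t_a$ be their total gain divided by $\omega$, rounded up. With this guess all justified picks are added, and only justified picks enter $X$. At the end of the level, retire the fewer than $2D$ unretired elements of $O$ that still qualify.

In this process the decision to make another pick depends only on earlier picks. So every element is selected with probability at most $1/D$. For a suffix $T$, the assignment gives $|X\cap T|\le\lfloor|O\cap T|/D\rfloor\le|O_j\cap T|$, which is (a). Thus all gains sum to $f(X\cup Y)\le2$, and the right $t_a$ have sum at most $3m'/\eps$. They are guessed with probability $2^{-O(m')}$.

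An element retired at level $a$ has marginal at most $2a$. If $n_a$ picks are added at that level, at most $2Dn_a+3D$ elements are retired there. Since $\sum_aan_a\le2$, the retired elements contribute at most $20D$ to the sum in (c). Every other element of $O$ contributes at most $1/k$.
\end{proof}

Lemmas~\ref{lem:close}, \ref{lem:step} and~\ref{lem:core} concern Step~2. After a rescaling, they use the following setting.
\begin{itemize}
\item $g$ is non-negative and submodular on a ground set $V$ partitioned into chains $V_1,\dots,V_m$.
\item $g(\emptyset)\le1$, and the positive weights $\mu$ satisfy $g(e|S)\le\mu_e$. Hence $g(S)\le1+\mu(S)$.
\item $O$ is a fixed set, unknown to the algorithm, with $\mu(O)\le1$.
\end{itemize}
Call $W$ \emph{closed} if it has a \emph{witness}: a set $O'\subseteq O\setminus W$ with $\mu(O\setminus(W\cup O'))\le\eps$ and $g(O'|W)\ge-\eps$.

\begin{lemma}\label{lem:close}
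Let $\mu(W)\le C$. A procedure $\Close(W)$ makes $O(n)$ queries and, with probability $\Omega(1)$, returns a closed superset of $W$ of weight $O(1)$. The constants depend on $C$ and $\eps$.
\end{lemma}

\begin{proof}
Let $\Gamma=C+1$. Suppose that $g(W)\le\Gamma$ and $W$ is not closed. We show how to find, with probability at least $\eps/(8\Gamma)$, a set $S$ with $g(S|W)\le-\eps/8$ and $\mu(S)\le4\Gamma/\eps$. Such a set can be added to $W$ at most $8\Gamma/\eps$ times, because $g\ge0$. The procedure guesses when to stop.

Take one arm for each $e\notin W$ and one dummy arm. Let $\mathcal P$ be the set of distributions $p$ on the arms with $p_e\le\mu_e$ for all $e\notin W$. Given $p$, sort the elements by decreasing $p_e/\mu_e$. Let $a_e$ be the marginal of $e$ with respect to $W$ and the elements before $e$. With $\kappa=2/\eps$, define the loss
\[
\ell_e(p)=\max\{a_e/\mu_e,-\kappa\}\in[-\kappa,1],
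\]
and give the dummy arm loss $0$. One loss can be computed with two queries.

Let $p^*\in\mathcal P$ equal $\mu$ on $O\setminus W$, with the remaining mass on the dummy arm. We claim that $\langle\ell(p),p^*\rangle\le-\eps$ for every $p$. Put $O'=\{o\in O\setminus W:a_o\ge-\kappa\mu_o\}$. By submodularity,
\[
\langle\ell(p),p^*\rangle\le g(O'|W)-\kappa\,\mu(O\setminus(W\cup O')).
\]
The claim follows because $g(O'|W)\le1$ and $O'$ is not a witness.

Now play $I$ rounds. In round $t$, let $p^t$ minimize $\sum_{j<t}\langle\hat\ell^j,p\rangle-\frac2\nu\sum_e\sqrt{p_e}$ over $\mathcal P$. All its coordinates are positive. Draw an arm $e$ from $p^t$, set $\hat\ell^t_e=(\ell_e(p^t)+\kappa)/p^t_e$, and set the other coordinates of $\hat\ell^t$ to $0$. The standard bound for follow-the-regularized-leader~\cite[Chapter~28]{LS} is
\[
\sum_t\langle\hat\ell^t,p^t-p^*\rangle\le\frac{2\sqrt{n+1}}\nu+\sum_{t,e}\left[\hat\ell^t_e\,(p_e^t-p_e^{t+1})-\frac{\big(\sqrt{p_e^t}-\sqrt{p_e^{t+1}}\big)^2}{\nu\sqrt{p^t_e}}\right].
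\]
We have $\hat\ell^t\ge0$ and $p-p'\le2\sqrt p\,(\sqrt p-\sqrt{p'})$. So each bracket is at most $\nu(\hat\ell_e^t)^2(p_e^t)^{3/2}$. The brackets of one round therefore have expected sum at most $\nu(\kappa+1)^2\sqrt{n+1}$.

Take $\nu=1/((\kappa+1)\sqrt I)$ and $I=\lceil36(\kappa+1)^2(n+1)/\eps^2\rceil$. The shift by $\kappa$ cancels, since $p^t$ and $p^*$ are distributions. A uniformly chosen iterate $p$ then satisfies $\E\langle\ell(p),p\rangle\le-\eps/2$.

Let $S=\{e:\theta<p_e/\mu_e\}$ for a uniform $\theta\in[0,1]$. This is a prefix of the sorted order. So $\E\,g(S|W)=\E\sum_ep_ea_e/\mu_e\le-\eps/2$, and $\E\,\mu(S)\le1$. The variable $g(S|W)+\eps\mu(S)/4$ is at least $-\Gamma$ and has mean at most $-\eps/4$. It is therefore at most $-\eps/8$ with probability at least $\eps/(8\Gamma)$. In that event $S$ has both required properties.
\end{proof}

The next lemma buys a $\beta$ fraction of the gain of a witness with a $\beta$ fraction of its resources. We fix $\beta=\eps^2/2$.

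\begin{lemma}\label{lem:step}
Let $\mu(W)\le C$. Let $z_1,\dots,z_r\in[0,1-\tau]^V$ be supported on $W$, and let $\lambda\ge0$ have sum at most $1$. Define $h(S)=\sum_j\lambda_jG(z_j+\one_S)$ for $S\subseteq V\setminus W$, with multilinear extension $H$. A procedure $\Step(W,h)$ makes $2^{O(m)}n$ queries. For every fixed $O'\subseteq O\setminus W$, with probability $2^{-O(m)}$ it returns $Z\subseteq V\setminus W$ and $d\in[0,1]^Z$ such that $\mu(Z)=O(1)$, $d\preceq\beta\one_{O'}$ and
\[
H(d)-H(0)\ge\beta\big(h(O'|\emptyset)-\mu(O'\cap Z)-9\eps\big).
\]
The constants depend on $C,\tau,r$ and $\eps$.
\end{lemma}

\begin{proof}
\textbf{An estimate that cannot be overfitted.} Colour the elements of $W$ independently and uniformly with $Q$ colours. Give each colour an independent threshold, uniform in $\{0,\frac1Q,\dots,\frac{Q-1}Q\}$. Let $R_j$ contain $e$ if the threshold of its colour is below $z_{j,e}$. For the fixed colouring, put $\hat h(S)=\sum_j\lambda_j\E\,g(R_j\cup S)$, with the expectation over the thresholds. This function is non-negative and submodular, has marginals at most $\mu$, and is evaluated exactly by $rQ^Q$ queries.

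Apply (F4) to one colour at a time, and then (F1). This gives
\begin{equation}\label{eq:up}
\hat h(S)\le h(S)+C/Q\qquad\text{for every }S.
\end{equation}

For the other direction, fix the thresholds and let the colouring vary. Then $R_j$ is distributed as $R(\hat z_j)$, where $\hat z_{j,e}$ is the fraction of thresholds below $z_{j,e}$. Moreover $\E|\hat z_{j,e}-z_{j,e}|\le2/\sqrt Q$. Couple $R(\hat z_j)$ and $R(z_j)$ through common uniform variables. Given $R(z_j)$, each element outside it lies in $R(\hat z_j)$ with probability at most $2/(\tau\sqrt Q)$. The expected weight of $R(z_j)\setminus R(\hat z_j)$ is at most $2C/\sqrt Q$. By (F2) and (F1),
\[
\E\,\hat h(S)\ge h(S)-O(1/\sqrt Q)\qquad\text{for }S\in\{\emptyset,O'\}.
\]
Choose the constant $Q$ large, with $C/Q\le\beta\eps$. By \eqref{eq:up} and Markov's inequality, with probability at least $1/2$ both sets satisfy $\hat h(S)\ge h(S)-\beta\eps$. It now suffices to prove the inequality of the lemma for $\hat h$ and its extension $\hat H$, with $5\eps$ in place of $9\eps$.

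\medskip\noindent
\textbf{Disjoint threshold-greedy vectors.} Guess positive multiples $M_i$ of $1/m$ with $M_i\ge\mu(O'\cap V_i)$ and $\sum_iM_i\le2$. Start with $Z=\emptyset$ and build $L=\lceil(C+2)/\eps\rceil$ vectors one after another.

Each vector $v$ starts at $0$. For every chain $i$ and every level $a\in\{\eps,2\eps,\dots,1\}$, it receives a piece $v^{i,a}$ as follows. Scan, in chain order, the elements $e\in V_i\setminus(W\cup Z)$ with $\mu_e\le M_i$. If $\partial_e\hat H(v)\ge a\mu_e$, put $e$ into $Z$ and raise its coordinate until it reaches $1$ or the piece has weight $\beta M_i$. In the latter case the piece is \emph{full} and the scan ends.

The vector $v$ has at most $m/\eps$ fractional coordinates, so each derivative takes $2^{O(m)}$ queries. Each vector has $\mu(v)\le2\beta/\eps=\eps$ and adds weight at most $4/\eps$ to $Z$.

The $L$ supports are disjoint and $\hat h(O')\le C+2$. By (F2), one of the vectors has $\hat H(v\vee\one_{O'})\ge\hat h(O')-\eps$. Guess this $v$. Concavity and $\hat H(v)\le\hat H(0)+\eps$ give
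\begin{equation}\label{eq:grad}
\sum_{o\in O'\setminus Z}\partial_o\hat H(v)\ge\hat h(O'|\emptyset)-\mu(O'\cap Z)-2\eps .
\end{equation}

Let $O^{i,a}$ consist of those $o\in(O'\cap V_i)\setminus Z$ for which $a$ is the largest level with $\partial_o\hat H(v)\ge a\mu_o$. Derivatives only decrease while $v$ is built, and $o$ was not taken. So the piece $v^{i,a}$ was full before its scan reached $o$.

Guess $t_{i,a}$, which is $\mu(O^{i,a})/M_i$ rounded down to a multiple of $\eps^2$, and return $d=\sum_{i,a}t_{i,a}v^{i,a}$. The term $t_{i,a}v^{i,a}$ has weight at most $\beta\mu(O^{i,a})$, and its support precedes all of $O^{i,a}$. Hence $d\preceq\beta\one_{O'}$.

Raise the coordinates of $d$ in the order in which they were chosen. Since $d\le v$, each derivative is at least what it was during the scan. Therefore
\[
\hat H(d)-\hat H(0)\ge\beta\sum_{i,a}a\,t_{i,a}M_i\ge\beta\Big(\sum_{i,a}a\,\mu(O^{i,a})-2\eps\Big)\ge\beta\Big(\sum_{o\in O'\setminus Z}\partial_o\hat H(v)-3\eps\Big).
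\]
Together with \eqref{eq:grad}, this proves the required inequality.
\end{proof}

We next connect the conditions that the algorithm can enforce with the definition of $\chi$. A \emph{table} is a function $A(s,u,v)$. Its imbalance $b_i^A(s,w)$ is taken with $s$ fixed, and we put
\[
\val(A)=\max\{A(s,w,w):0\le s\le1,\ 0\le w\le q\}.
\]
In the application, $A$ and $A^+$ are the values without and with the witness.

\begin{lemma}\label{lem:bal}
Let $q\in(\mathbb Q\cap(0,1))^N$, $\Lambda\ge1$ and $\eps\in(0,1)$. There are $\tau\in(0,\frac12)$, $\bar s\ge\Lambda$, $\gamma>0$ and a finite set $\cG\subseteq[\tau,\bar s]\times[0,1-\tau]^N$ with the following property. Let $A,A^+$ be non-negative DR polynomials on $[0,\bar s]\times[0,1]^{2N}$, and let $P=A^+-A$. Suppose that
\begin{itemize}
\item[(i)] $P$ is non-increasing in every variable, $-\eps\le P\le1$, $A(0,\cdot)\le\Lambda$ and $\partial_sA\le1$;
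\item[(ii)] for all $(s,w)\in\cG$ and all $i$, $|b_i^A(s,w)|\le\gamma$ and $P(s,w,w)\le\partial_sA(s,w,w)+\eps$.
\end{itemize}
Then $\val(A)\ge\chi A^+(0,\star)-O(\eps)$. If $A$ and $A^+$ are non-decreasing, $\chi$ can be replaced by $1-1/e$.
\end{lemma}

\begin{proof}
We turn the two tables into a function that is admissible in \eqref{eq:chi}. Write $p=(u,v)$ and $w_i=q_iu_i+(1-q_i)v_i$. Every function of $s$ and $w$ alone is balanced. For any table $h$, so is
\begin{equation}\label{eq:repair}
h-\sum_i(u_i-v_i)\,b_i^h(s,w).
\end{equation}
Put $\tau=\eps\min_iq_i/(8\Lambda)$ and $\bar s=4r$. The number $r\ge\Lambda+1$ is chosen in Stage~3, and $\gamma$ is chosen last. The notation $O_*(\gamma)$ hides constants that depend on $q,\Lambda,\eps$ and $r$. Let $\cG$ be the grid that cuts every side of $\Omega=[\tau,3r]\times[\tau,1-\tau]^N$ into $1/\gamma$ equal parts.

\medskip\noindent
\textbf{Stage 1: smoothing.} We have $A,A^+\le\Lambda+1+s$. Concavity in $s$ and non-negativity at $s=4r$ give $-4\le\partial_sA^+\le\partial_sA\le1$ for $s\le3r$. Let $\xi_0$ and the coordinates of $\xi\in\mathbb R^N$ be independent, with a fixed smooth density $\varphi$ supported in $[\tau,2\tau]$. For $s\le2r$ define
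\[
\tilde h(s,u,v)=\E\,h\big(s+\xi_0,\ (1-3\tau)u+\xi,\ (1-3\tau)v+\xi\big).
\]
This operation preserves non-negativity, monotonicity and the DR property. By (F3),
\begin{gather*}
\tilde A^+(0,\star)\ge(1-2\tau)^2A^+(0,\star)\ge A^+(0,\star)-\eps,\\
\val(\tilde A)\le(1+2\tau/\min_iq_i)\val(A)\le\val(A)+\eps .
\end{gather*}

Suppose that $h$ is non-increasing and $|h|\le4$. Then $\partial_{u_i}\tilde h$ and $\partial_{v_i}\tilde h$ have the same sign, and integration by parts in $\xi_i$ bounds their sum by $L=4\|\varphi'\|_1$ in absolute value. So the $p$-derivatives of $\tilde P$, $\partial_s\tilde A$ and $\partial_s\tilde A^+$ are bounded by $L$, which does not depend on $r$.

On $\Omega$, each of $b_i^A$ and $(P-\partial_sA)(s,w,w)$ is a difference of two monotone functions. By (F3) these are bounded independently of $\gamma$. The oscillations of a bounded monotone function telescope along each diagonal of grid cells, so their average over all cells is $O_*(\gamma)$. By (ii), the integrals of $|b_i^A|$ and $(P-\partial_sA-\eps)_+$ over $\Omega$ are therefore $O_*(\gamma)$.

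Now $b_i^{\tilde A}(s,w)=(1-3\tau)\E\,b_i^A(s+\xi_0,(1-3\tau)w+\xi)$. Hence $b_i^{\tilde A}$ and its derivatives of order at most two are $O_*(\gamma)$. Likewise, $\tilde P\le\partial_s\tilde A+\eps+O_*(\gamma)$ on the diagonal.

\medskip\noindent
\textbf{Stage 2: exact balance.} For a suitable $\zeta=O_*(\gamma)$, the function
\[
C=-\sum_i(u_i-v_i)\,b_i^{\tilde A}(s,w)+\zeta\big(2-e^{-s-\sum_iw_i}\big)
\]
is non-negative, non-decreasing and DR. Put $A_1=\tilde A+C+3\eps s$, $P_1=\tilde P+\eps$ and $A_1^+=A_1+P_1$. Both tables are non-negative and DR, and $A_1$ is balanced by \eqref{eq:repair}.

For small $\gamma$ we have $\val(A_1)\le\val(A)+5\eps$, $0\le P_1\le2$, and $P_1\le\partial_sA_1$ on the diagonal. The largest point $p=(\one,\one)$ is on the diagonal, so $\partial_sA_1\ge0$ everywhere.

This already settles the monotone case. Let $a(t)=A_1(t,tq,tq)$. Balance gives $a'=\partial_sA_1+\sum_i\partial_{u_i}A_1$. Consequently
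\[
A_1^+(0,\star)\le A_1(t,\one,tq)+P_1(t,\one,tq)\le a(t)+a'(t),
\]
and integration yields $a(1)\ge(1-1/e)A_1^+(0,\star)$.

\medskip\noindent
\textbf{Stage 3: letting $P$ fade out.} The $p$-derivatives of $\partial_sP_1$ are bounded by $2L$. So there is a finite set $\mathcal N\subseteq[0,1]^{2N}$, independent of $r$, with
\[
|\partial_sP_1(s,p)|\le\omega(s):=\eps-\sum_{p'\in\mathcal N}\partial_sP_1(s,p')\qquad\text{for all }p .
\]
Note that $\int_0^r(\omega-\eps)\le2|\mathcal N|$. We use four auxiliary functions:
\begin{itemize}
\item $\theta(s)=(1-s/r)_+^6$;
\item $\ell(p)=2+L'\sum_i(1-w_i)$ with $L'=L/\min_i\min\{q_i,1-q_i\}$, so that $\ell-P_1$ is non-negative and non-increasing in $p$;
\item $\pi(s)$, given by $\pi(0)=0$ and $\pi'(s)=\int_{\min\{s,r\}}^r2|\theta'|\omega$;
\item a smooth concave non-decreasing $\sigma(s)$ that equals $s$ on $[0,r]$ and is constant on $[2r,\infty)$.
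\end{itemize}
Choose $r$ with $24|\mathcal N|/r\le\eps$ and $6\max\ell/r\le\eps$. Then $\pi'(0)\le3\eps$. For all $s\ge0$ put
\[
A_2=A_1(\sigma(s),p)+(1-\theta)\ell+\pi+2\eps s,\qquad P_2=\theta P_1,\qquad A_2^+=A_2+P_2,
\]
where $P_2=0$ for $s\ge r$. Every term of $A_2$ is balanced, DR and non-decreasing in $s$. The function $P_2$ is non-negative and non-increasing.

The table $A_2^+$ is DR as well. For $s\le r$, its Hessian is $(1-\theta)\nabla^2A_1+\theta\nabla^2A_1^+$ plus two corrections. The $(s,p)$ entries gain $-\theta'\,\nabla_p(\ell-P_1)\le0$. The $(s,s)$ entry gains $-\theta''(\ell-P_1)+2\theta'\partial_sP_1+\pi''\le0$.

By construction, $A_2^+(0,\star)=A_1^+(0,\star)$ and $\val(A_2)\le\val(A_1)+6\eps$. The function $E=P_2-\partial_sA_2$ is at most $-2\eps$ on the diagonal, and also whenever $s\ge r$. For $s\ge2r$ we have $A_2=A_\infty(p)+2\eps s$ with $A_\infty$ balanced.

\medskip\noindent
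\textbf{Stage 4: one more class.} Let $\Psi$ be smooth, with $0\le\Psi'\le1$, $\Psi(t)\ge t$, and $\Psi(t)=0$ for $t\le-\eps$. For a small $\alpha\in(0,\eps)$, let $\rho$ be smooth, concave and non-decreasing on $[0,1]$, with $\rho(a)=a$ on $[0,\alpha]$ and $\rho\le2\alpha$. Let
\[
Z(s,p)=1-(1-s/(2r))_+^6\,e^{-\sum_iw_i}.
\]
This function is balanced, DR and non-decreasing. On $s\le r$, $\partial_sZ$ is strictly positive and all Hessian entries of $Z$ are strictly negative. For $a\in[0,1]$ define
\[
H(a,s,p)=(A_2+\eps Z)(s+\rho(a),p)+\rho(a)\,\Psi(E(s,p))+(a-\rho(a))\,P_2(s,p)\ \ge0 .
\]

We check that $H$ is DR when $\alpha$ is small. For $s\ge r$ only the first term remains, and it is DR. For $s\le r$, let $\nabla$ act on $(s,p)$, and let $o(1)$ denote terms that tend to $0$ uniformly with $\alpha$. Then
\begin{align*}
\nabla^2H&=(1-a)\nabla^2A_2+a\nabla^2A_2^++\eps\nabla^2Z+o(1),\\
\nabla\partial_aH&=\rho'\big[(1-\Psi')\nabla\partial_sA_2+\Psi'\nabla P_2+\eps\nabla\partial_sZ+o(1)\big]+(1-\rho')\nabla P_2,\\
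\partial_a^2H&\le\rho''\big[\Psi(E)-E+\eps\,\partial_sZ+o(1)\big].
\end{align*}
The terms in $Z$ absorb the errors, so all entries are non-positive.

Take an integer $M\ge3r/\alpha$, add a class with $q_0=1/(M+1)$, and set
\[
J(u_0,v_0,p)=H(u_0,M\rho(v_0),p).
\]
This function is DR, because $\partial_sH=2\eps\ge0$ wherever $\rho''(v_0)\ne0$. Near a diagonal point with $w_0<\alpha$ it equals
\[
(A_2+\eps Z)(u_0+Mv_0,\,p),
\]
and $u_0+Mv_0=w_0/q_0$. Near a diagonal point with $w_0\ge\alpha$ it equals
\[
A_\infty(p)+2\eps\big(\rho(u_0)+M\rho(v_0)\big)+\eps .
\]
Both expressions are balanced in all $N+1$ classes. Since $q_0<\alpha$, the first one shows that $\max_{w\le(q_0,q)}J(w,w)\le\val(A_2)+\eps$. Also $J(\star)\ge A_2^+(0,\star)-4\alpha$.

\medskip\noindent
\textbf{Stage 5: polynomials.} The function $J$ is $C^3$, so polynomials with rational coefficients approximate it in the $C^3$ norm. Their imbalances tend to $0$ in the $C^2$ norm. Apply \eqref{eq:repair} to them, and add $\zeta'\big((N+2)^2-(\sum_{i=0}^Nw_i)^2\big)$ for suitable rational $\zeta'\to0$. The resulting polynomials are admissible in \eqref{eq:chi} and converge uniformly to $J$. Hence $\chi J(\star)\le\max_{w\le(q_0,q)}J(w,w)$. Collecting the errors of Stages 1 to 4 proves the lemma.
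\end{proof}

We can now analyze Step 2.

\begin{lemma}\label{lem:core}
$\Core$ makes $2^{O(m)}n$ queries. With probability $2^{-O(m)}$ it returns $\hat z\in[0,1]^V$ with $\hat z\preceq\one_O$ and $G(\hat z)\ge\chi\,g(O)-O(\eps)$. For monotone $g$, $\chi$ can be replaced by $1-1/e$.
\end{lemma}

\begin{proof}
We follow an execution in which all guesses are right and all random steps succeed. It has $O(1)$ stages, each with conditional success probability $2^{-O(m)}$. This will give the bounds on the probability and on the queries.

\medskip\noindent
\textbf{Constants.} Let $\Lambda\ge1+\mu(U)$ be a bound that depends only on $\eps$ and on the number of enlargements so far. Choose the following in order.
\begin{itemize}
\item $N=\lceil\Lambda/\eps\rceil$, so that $\delta\Lambda\le\eps$.
\item $\tau,\bar s,\gamma,\cG$ from Lemma~\ref{lem:bal}, applied with error $15\eps$. We may assume $\gamma\le\eps$.
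\item $\eta=\beta/(2\bar s)$ and $T=\lceil(2\bar s+1)/(\tau\eta\eps)\rceil$.
\item A bound $C$ on $\mu(W)$ during a run of $\Sparse$, obtained from $T$ applications of Lemmas~\ref{lem:close} and~\ref{lem:step}.
\item $K=(1+C)T/\eps$. After an enlargement, the next $\Lambda$ is $1+C$.
\end{itemize}

\noindent
\textbf{One run of $\Sparse$.} The vectors $d$ have disjoint supports outside $U$, so $x_e\le1/(2\bar s)$. In particular $z(s,w)\le1-\tau$ on $\cG$. By induction $x\preceq\one_{O\setminus U}$, and hence $\mu(x)\le1$.

Removing $e$ from $\bar U$ raises $g(\bar U\cup\supp x)$ by more than $K\mu_e$, and this value stays in $[0,1+C]$. So one iteration removes weight at most $\eps/T$, and $\mu(U\setminus\bar U)\le\eps$ throughout. In every recorded state, submodularity gives
\begin{equation}\label{eq:lip}
|g(e|R\setminus\{e\})|\le K\mu_e\qquad\text{for }e\in\bar U,\ R\subseteq\bar U\cup\supp x .
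\end{equation}

Let $o=\one_O$. For $e\in U$ put $\pi_e=q_{i(e)}+(1-\delta)(o_e-y_e)$. By \eqref{eq:class}, $\pi_e\in[1-\delta,1]$ if $e\in O$, and $\pi_e\in[0,\delta]$ otherwise. For a recorded state, let $O'$ be a witness of the closed set $W$. It is fixed before $\Step$ is called. Define
\[
\bar z(s,u,v)=sx+\sum_{e\in\bar U}\big(\pi_eu_{i(e)}+(1-\pi_e)v_{i(e)}\big)\one_e,\qquad A=G(\bar z),\qquad A^+=G(\bar z+\one_{O'}).
\]
These are non-negative DR polynomials, and $\bar z(s,w,w)=z(s,w)$. They satisfy condition (i) of Lemma~\ref{lem:bal}. In particular $P\ge g(O'|W)\ge-\eps$, because $\bar z$ is supported on $W$. The chain rule gives
\begin{equation}\label{eq:imb}
b_i^A(s,w)=(1-\delta)\sum_{e\in\bar U,\ i(e)=i}(o_e-y_e)\,\partial_eG(z(s,w)).
\end{equation}

For a chain $V_i$, let $\Delta_i\ge0$ be the maximum of $\sum_{e\in I}\mu_e(y_e-o_e)$ over the suffixes $I$ of $U\cap V_i$, including the empty one. The right action is given by the first of the following cases that applies.

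\medskip\noindent
\textbf{Case 1: some run ends with $\mu(O\cap(W\setminus U))>\eps$.} Enlarge $U$ to this $W$. This happens fewer than $1/\eps$ times, since $\mu(O)\le1$.

\medskip\noindent
\textbf{Case 2: some state has $|b_i^A|>\gamma$ at a grid point, or $\sum_i\Delta_i>2\eps$.} We correct $y$ along a vector $\phi\in\mathbb R^U$ with $|\phi_e|\le K\mu_e$ and $\langle\phi,o-y\rangle\ge\gamma/2$.

In the first situation, guess the state, the grid point, the class and a sign. Draw $R=R(z(s,w))$. Put $\phi_e=\pm g(e|R\setminus\{e\})$ for the elements of $\bar U$ in that class, and $\phi_e=0$ elsewhere. By \eqref{eq:lip} and \eqref{eq:imb}, $\langle\phi,o-y\rangle$ is at most $K\Lambda$ and has mean above $\gamma$. So it is at least $\gamma/2$ with probability at least $\gamma/(2K\Lambda)$.

In the second situation, guess for each chain the weight of a maximizing suffix, rounded up to a multiple of $\eps/m$. Take the longest suffix of $U\cap V_i$ within that weight. It exceeds the maximizing suffix by weight at most $\eps/m$. Put $\phi=-\mu$ on these suffixes and $\phi=0$ elsewhere. Then $\langle\phi,o-y\rangle\ge\eps$.

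Replace $y_e$ by $y_e+\gamma\phi_e/(2K^2\Lambda\mu_e)$, clipped to $[0,1]$. The potential $\sum_{e\in U}\mu_e(o_e-y_e)^2$ starts below $\Lambda$ and drops by at least $\gamma^2/(4K^2\Lambda)$. So there are $O(1)$ corrections for each $U$.

\medskip\noindent
\textbf{Case 3: neither applies.} We show that it is right to stop. In the run with weights $\lambda$, consider the potential
\[
\Phi=\sum_{(s,w)\in\cG}\frac{\lambda_{s,w}}s\,G(z(s,w))\in[0,2\bar s/\tau].
\]
Write $\langle\lambda,P\rangle=\sum\lambda_{s,w}P(s,w,w)$, and define $\langle\lambda,\partial_sA\rangle$ likewise. The potential changes in three ways.
\begin{itemize}
\item By (F1), all removals from $\bar U$ together lower it by at most $\eps/\tau$.
\item By (F3), shrinking $x$ lowers it by at most $\frac\eta{1-\eta}\langle\lambda,\partial_sA\rangle\le\eta(\langle\lambda,\partial_sA\rangle+\eps)$. Here $A$ belongs to the state recorded just afterwards.
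\item Since $s\eta/\beta\le1$, (F3) and Lemma~\ref{lem:step} show that adding $(\eta/\beta)d$ raises it by at least $\eta(\langle\lambda,P\rangle-10\eps)$. Here $\mu(O'\cap Z)\le\eps$, because Case~1 does not apply.
\end{itemize}
Summing over the $T$ iterations, we find a state with $\langle\lambda,P-\partial_sA\rangle\le12\eps$.

The table $A$ remains non-negative and concave in $s$ up to $2\bar s$. So $\partial_sA\ge-2$ and $P-\partial_sA\le3$ on $\cG$. Any probability vector $\lambda$ can be rounded down to one used by $\Core$, losing mass at most $\eps$. Hence for every probability vector $\lambda$, some recorded state has $\langle\lambda,P-\partial_sA\rangle\le15\eps$.

By the minimax theorem, some distribution over the recorded states has $\E[P-\partial_sA]\le15\eps$ at all grid points simultaneously. Average the tables over this distribution. Their imbalance on $\cG$ is at most $\gamma$, because Case~2 does not apply. So Lemma~\ref{lem:bal} applies to the averaged tables.

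In every state, $(O\cap\bar U)\cup O'$ misses weight at most $3\eps$ of $O$. The bounds on $\pi_e$, with (F1) and (F2), give $A^+(0,\star)\ge g(O)-O(\eps)$. Therefore some state, some $s\le1$ and some $w\le q$ satisfy
\[
G(z(s,w))\ge\chi\,g(O)-O(\eps).
\]
If $g$ is monotone, so are the tables, and $1-1/e$ replaces $\chi$.

Guess this state, and guess $(s,w)$ rounded down to multiples of $\delta$. The rounding loses at most $\delta\Lambda\le\eps$. Guess each $\Delta_i$ rounded up to a multiple of $\eps/m$. Remove that much weight from $y$, starting at the end of chain $i$, or all the weight in the chain if there is less. The result $y'$ satisfies $y'\preceq\one_{O\cap U}$ and $\mu(y-y')\le3\eps$.

Return $\hat z=z(s,w)\wedge(y'+x)$. Then $\hat z\preceq\one_O$. Since $w_{i(e)}\le y_e+\delta$, (F1) gives $G(\hat z)\ge G(z(s,w))-4\eps$.
\end{proof}

Lemmas~\ref{lem:base} and~\ref{lem:core} yield the guarantee of $\OLQ$.

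\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$, $\OLQ$ returns a feasible set. With probability at least $1-\eps$, its value is at least $(\chi-\eps)\opt$, and at least $(1-1/e-\eps)\opt$ if $f$ is monotone. For $\SMK$ it makes $O_\eps(n)$ value queries. For a shifted family it makes $n\cdot k^{O_\eps(1)}$ value and membership queries.
\end{theorem}

\begin{proof}
Consider one trial, and suppose that Step~1 succeeds. Let $\bar O=O^*\setminus(X\cup Y)$. By Lemma~\ref{lem:base}(c), both $g(\emptyset)$ and $\mu(\bar O)$ are at most a constant. Divide $g$ and $\mu$ by this constant, and run $\Core$ with a correspondingly smaller accuracy. With probability $2^{-O(m)}$ we obtain, in the original units,
\[
\hat z\preceq\one_{\bar O},\qquad G(\hat z)\ge\chi\,g(\bar O)-\eps\ge\chi\,\opt-7\eps .
\]

A pipage step~\cite{CCPV} moves two fractional coordinates in opposite directions, at random and with mean zero, until one of them is integral. The function $G$ is convex along such a direction, so $\E\,G$ does not decrease. No queries are needed.

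In a chain with constant $\mu$, process the elements from last to first. Use sum-preserving steps to keep at most one fractional coordinate among the processed elements, and round the final one independently. Every suffix $T$ then contains at most $\lceil\hat z(T)\rceil\le|\bar O\cap T|$ elements of $S$.

In the light chain, $c(e)/\mu_e$ is non-decreasing. So the cost of a vector is a non-negative combination of its suffix weights, and $\hat z$ costs no more than $\bar O$ on this chain. Use cost-preserving steps and drop the last fractional element. By (F1) this loses at most $\eps$.

Thus $c(S)\le c(O^*)$ for $\SMK$. For a shifted family, $|S\cap T|\le|O^*\cap T|$ for every suffix $T$ of $V$. By Lemma~\ref{lem:base}(a) and (b), $S\cup X$ is feasible and has expected value at least $\chi\,\opt-9\eps$. Its value is at most $1$, so it is at least $\chi\,\opt-10\eps$ with probability at least $\eps$.

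For $\SMK$ we have $m=O(1)$, so a trial makes $O(n)$ queries and succeeds with probability $\Omega(1)$. For a shifted family we have $m=O(\log k)$, so a trial makes $nk^{O(1)}$ queries and succeeds with probability $k^{-O(1)}$. Repeating the trial $O(1)$ or $k^{O(1)}$ times, respectively, raises the success probability to $1-\eps$. Since $\opt\ge1/19$, rescaling $\eps$ completes the proof. The monotone case is identical.
\end{proof}

For monotone functions the ratio is optimal by~\cite{NW}. We finish with the non-monotone case.

\begin{theorem}\label{thm:hard}
For every constant $\alpha>\chi$, no randomized algorithm with polynomially many value queries has ratio $\alpha$ on all shifted families.
\end{theorem}

\begin{proof}
Choose $\eps$ with $(1-\eps)^3\alpha\ge\chi+\eps$. Let $\Phi$ be a non-negative DR function, to be maximized over the corresponding polytope \eqref{eq:poly}. Fix an integer $M$ with $1/(M-1)\le\eps^2\min_iq_i$.

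Replace every coordinate of $E_i$ by $M^i$ elements, and call the resulting block $E_i'$. Let $y(S)$ record the fraction of each coordinate's elements that lie in $S$. Then $f(S)=\Phi(y(S))$ is non-negative and submodular. Order the blocks as $E_N',\dots,E_1'$, and let $S$ be feasible if
\[
|S\cap(E_1'\cup\dots\cup E_i')|\le b\sum_{j\le i}q_jM^j\qquad\text{for all }i .
\]
These are upper bounds on suffixes, so the family is shifted. Its ground set has $O(b)$ elements.

Let $y$ be in \eqref{eq:poly}, and round $(1-\eps)y$ up to multiples of $1/M$. The result is still in \eqref{eq:poly}, so it equals $y(S)$ for a feasible $S$. Two applications of (F3) give $f(S)\ge(1-\eps)^2\Phi(y)$.

Conversely, a feasible $S$ has $y(S)(E_i)\le q_ib+b/(M-1)$. So $(1-\eps)y(S)$ is in \eqref{eq:poly}, and its value is at least $(1-\eps)f(S)$.

A ratio of $\alpha$ for shifted families would therefore give the ratio $\chi+\eps$ over \eqref{eq:poly} with polynomially many queries. This contradicts the lower bound of~\cite{CGLSZ}.
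\end{proof}

\section{Conclusions}\label{sec:con}
For randomized algorithms, $O_\eps(n)$ queries give the best factor known for non-monotone $\SMK$ with any polynomial number of queries. The same method determines the threshold for all shifted constraints: it is $1/\chi$ in general and $e/(e-1)$ for monotone functions. Two questions remain. Can a deterministic algorithm reach $1/\chi+\eps$ with linearly many queries? Can the dependence on $1/\eps$ be made polynomial?

\begin{thebibliography}{99}\small
\bibitem{AD} V. Aggarwal, D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
\bibitem{AL} V. Aggarwal, Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
\bibitem{AIS} D. Aleman Espinosa, S. Ibrahimpur, C. Swamy. Approximation algorithms for norm-budgeted packing problems. arXiv:2607.12437.
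\bibitem{AB} J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
\bibitem{BF} N. Buchbinder, M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC 2024.
\bibitem{BF2} N. Buchbinder, M. Feldman. Extending the extension: deterministic algorithm for non-monotone submodular maximization. arXiv:2409.14325.
\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.
\bibitem{CCPV} G. C\u{a}linescu, C. Chekuri, M. P\'al, J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. 40, 2011.
\bibitem{CK} C. Chekuri, S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. SIAM J. Comput. 35, 2005.
\bibitem{CGLSZ} S. Chen, Y. Gao, K. Lin, X. Sun, J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
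\bibitem{EN} A. Ene, H. L. Nguyen. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. ICALP 2019.
\bibitem{FKS} Y. Fairstein, A. Kulik, H. Shachnai. Modular and submodular optimization with multiple knapsack constraints via fractional grouping. ESA 2021.
\bibitem{HK} E. Hazan, S. Kale. Online submodular minimization. J. Mach. Learn. Res. 13, 2012.
\bibitem{LS} T. Lattimore, C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{LFKK} W. Li, M. Feldman, E. Kazemi, A. Karbasi. Submodular maximization in clean linear time. NeurIPS 2022.
\bibitem{LZ} Z. Liu, Z. Zhang. Linear-query deterministic approximation for non-monotone submodular maximization under a knapsack constraint. arXiv:2609.25679.
\bibitem{Lov} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 1983.
\bibitem{NW} G. L. Nemhauser, L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res. 3, 1978.
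\bibitem{Pham} C. V. Pham. Enhanced deterministic approximation algorithm for non-monotone submodular maximization under knapsack constraint with linear query complexity. arXiv:2405.12252.
\bibitem{PTHT} C. V. Pham, T. D. Tran, D. T. K. Ha, M. T. Thai. Linear query approximation algorithms for non-monotone submodular maximization under knapsack constraint. IJCAI 2023.
\bibitem{Svi} M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. Oper. Res. Lett. 32, 2004.
\bibitem{TTV} L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
\end{thebibliography}
\end{document}
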